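# Realization of Motion Planners by Control Lyapunov-barrier Functions: Sharp Relative Degree Thresholds and their Application to Safe Feedback Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask which motion planners can be executed by a static feedback having a control Lyapunov-barrier function (CLBF). We consider feedback linearizable systems with $n\ge2$ outputs, unconstrained inputs and arbitrary closed obstacles. The planner is continuous on a compact set of starting positions and parameters, such as the goal. The difficulty is that planned paths may cross, while the feedback knows neither the starting position nor the time. Our idea is to store this information in the derivatives of the outputs. We prove that every such planner, started at rest away from the goal, can be followed with arbitrary accuracy if and only if the relative degrees sum to at least $2n+1$. If only safe arrival is required, relative degree at least 2 in each output is enough: a compact set of tasks containing the goal is certified by a CLBF exactly when it has a continuous planner. This fails at relative degree 1. As an application, for relative degrees at least 2, the number of goal-dependent CLBFs needed on compact subsets of a connected semialgebraic free space equals its monoidal topological complexity.

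## I. Introduction

A robot among obstacles is usually controlled in two layers. A planner assigns a collision-free path to each task, and a tracking controller follows it. The controller therefore stores the path and carries a clock.

A *control Lyapunov-barrier function* (CLBF) [2] offers a simpler structure, in which one function of the current state yields both safety and convergence. Position constraints have relative degree larger than 1, and this is usually regarded as a hindrance to its design. Pyon and Park [1] treated relative degree 2 by scaling a quadratic control Lyapunov function. They obtained a safe feedback linearization for linearly independent half-space constraints, and left higher orders open.

We consider the general question behind this design: how much of motion planning can be done by a CLBF, and how does the answer depend on the relative degree? It turns out that a high relative degree helps, because the derivatives of the output can serve as memory. For $n\ge2$ outputs with a common relative degree $r$ and compact sets of tasks, our results read as follows.

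| | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|
| A CLBF exists whenever a continuous planner does (goal among the starts) | no | yes | yes |
| The planned paths can always be followed (from rest, goal not among the starts) | no | no | yes |

For unequal relative degrees, the second property holds exactly when their sum is at least $2n+1$ (Theorem 1). The first property (Theorem 2) turns the topological complexity of Farber [8], in the monoidal version of Iwase and Sakai [11], into an exact count of feedback laws.

We close by relating this to earlier work. Safe backstepping [3] and the lifting of Koditschek, recently sharpened by Kvalheim [6], make a high-order system follow a first-order vector field, whose paths cannot cross. Recent CLBF constructions [4], [5] start from given certificates or from a safe stabilizability hypothesis. Reference governors [7] add states to the controller. Topological results such as [8]–[10] give obstructions to continuous planning and feedback. To our knowledge, the converse passage from an arbitrary continuous planner to a static feedback has not been established. Section III-B gives a task set that is covered by Theorem 2 but by no scaled quadratic function or backstepping lift of a first-order field.

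Several ideas are borrowed. The fast oscillations come from convex integration [14], and the function (11) is modelled on a reference governor. Coron and Praly [15] showed that an added integrator can help stabilization. That extra coordinates allow paths to cross is familiar from neural differential equations [16].

*Notations.* Smooth means $C^\infty$. We write $L_FW$ for the Lie derivative, $|\cdot|$ for the Euclidean or induced norm, and $\|s\|$ for the distance from $s\in\mathbb R$ to $\mathbb Z$.

## II. Main Results: CLBF Design with Output Derivatives as Memory

### A. Problem Formulation

Consider the chains of integrators
$$q_i^{(r_i)}=u_i,\qquad i=1,\dots,n,\tag{1}$$
where $n\ge2$, $r_i\ge1$ and $u\in\mathbb R^n$. Let $N:=\sum r_i$ and $d:=N-n$. For a curve $q(\cdot)$, let $Jq\in\mathbb R^d$ collect the derivatives $q_i^{(j)}$ with $1\le j\le r_i-1$. The state is $x=(q,\xi)$ with $\xi=Jq$, and (1) is written as $\dot x=F(x)+Gu$. Every smooth curve solves (1) for some input. In particular, the time scaling $t\mapsto\omega t$ maps solutions to solutions.

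A parameter $\mu$ in a compact set $\mathcal P\subset\mathbb R^k$ describes the goal, the obstacles, or other data known to the controller. The goal is translated to $q=0$. The free set is any open $\mathcal Q\subset\mathbb R^k\times\mathbb R^n$ containing $\mathcal P\times\{0\}$, and a state is *safe* if $(\mu,q)\in\mathcal Q$.

A *task set* is a compact set $\mathcal C\subset\mathcal Q$ of pairs $(\mu,p)$, where $\mu\in\mathcal P$ and $p$ is a starting position. Its *rest states* are $\mathcal C\times\{\xi=0\}$.

**Definition 1** (Planner, cf. [8], [9]). A *planner* on $\mathcal C$ is a continuous map $h:\mathcal C\times[0,\infty)\to\mathbb R^n$ such that $h(\mu,p,0)=p$, $(\mu,h(\mu,p,t))\in\mathcal Q$ for all $t$, and $h=0$ for all $t\ge T$, for some $T>0$. □

**Definition 2** (CLBF). A smooth function $W(\mu,x)$ is a *CLBF* if

- (a) $\mathcal U:=\{(\mu,x):\mu\in\mathcal P,\ W\le0\}$ is compact and consists of safe states;
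- (b) $L_FW<0$ at each point of $\mathcal U$ with $x\ne0$ and $L_GW=0$;
- (c) $W=x^\top\Pi x-k_0$ for $\mu\in\mathcal P$ and small $|x|$, with fixed $\Pi>0$ and $k_0>0$.

It *certifies* the subsets of $\mathcal U$. □

This adapts the weak CLBF of [1], with the decrease condition imposed on $\mathcal U$.

**Definition 3** (Safe stabilizer). Let $\mathcal K\subset\mathcal P\times\mathbb R^N$ be compact. A smooth feedback $u=\kappa(\mu,x)$ is a *safe stabilizer* for $\mathcal K$ if it equals a fixed linear stabilizing law for $\mu\in\mathcal P$ and small $|x|$, and all solutions from $\mathcal K$ remain safe and converge to $0$. □

The following standard equivalence is proved in the Appendix.

**Lemma 1.** If $W$ is a CLBF, then for large $k_1$ the feedback $u=-k_1(L_GW)^\top$ is a safe stabilizer for $\mathcal U$. Conversely, every safe stabilizer for $\mathcal K$ has a CLBF certifying $\mathcal K$. In both cases, $\dot W<0$ on $\mathcal U$ wherever $x\ne0$. □

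We call a planner *reproducible* if, for every $\varepsilon>0$, there is a safe stabilizer for the rest states whose solution from $(p,0)$ satisfies
$$|q(t)-h(\mu,p,t)|<\varepsilon\qquad\forall t\ge0,\quad\forall(\mu,p)\in\mathcal C.\tag{2}$$
The feedback may depend on $\mu$, but not on $p$ or $t$.

### B. Dither-based Design for Following the Planned Paths

In this subsection we assume that no task starts at its goal.

**Assumption 1.** $p\ne0$ for all $(\mu,p)\in\mathcal C$. □

We add to the plan a small, fast oscillation from which $(p,t)$ can be recovered. A general position argument would need $N\ge2n+k+3$. The following lemma, proved in the Appendix, allows us to do better.

**Lemma 2.** Let $d\ge3$, and let $D\subset\mathbb R^{d-1}$ be the closed unit ball. There are smooth $1$-periodic maps $a:\mathbb R\to\mathbb R^n$ and $M:\mathbb R\to\mathbb R^{n\times(d-1)}$ such that
$$E(\eta,s):=J(a+M\eta)(s)$$
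is an embedding of $D\times(\mathbb R/\mathbb Z)$ into $\mathbb R^d\setminus\{0\}$. □

Suppose that $N\ge2n+1$. Then $d-1\ge n\ge2$, and we regard $\mathbb R^n$ as a subspace of $\mathbb R^{d-1}$. Rescale time and space so that $T=1$ and $|p|\le1$ on $\mathcal C$. Decrease $\varepsilon$ so that $\varepsilon<|p|$ on $\mathcal C$ and (2) implies safety. Scale $a$ and $M$ so that $|a+M\eta|\le\varepsilon/4$ for $\eta\in D$. Since $E$ is an embedding, there is $c>0$ with
$$|E(\eta,s)-E(\eta',s')|\ge c\,\big(|\eta-\eta'|+\|s-s'\|\big).\tag{3}$$
The remaining data are chosen in the following order.

First, take a smooth $\alpha:\mathbb R\to[0,1]$ equal to $0$ for $s\le0$ and to $1$ for $s\ge1$. The *entry ramp* is the curve $\alpha(s)a(s)$ on $[0,1]$, and the *exit ramp* is $\alpha(-s)a(s)$ on $[-1,0]$. Let $\Gamma\subset\mathbb R^d$ be the union of their $J$-curves. By (3), the projection of $E^{-1}(\Gamma)$ to $D$ is compact and has finite length. As $d-1\ge2$, there is a closed ball $D'\subset\operatorname{int}D$ with
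$$E(D'\times\mathbb R)\cap\Gamma=\emptyset.\tag{4}$$

Second, let $V_0$ be a quadratic Lyapunov function of a linear stabilizing law, and let $z(s)$ be the full state along the exit ramp. By Sard's theorem, choose a regular value $c_0>0$ of $V_0\circ z$ so small that
$$V_0(q,\xi)\le c_0\ \Longrightarrow\ |q|<\varepsilon/4\ \text{ and }\ \xi\notin E(D\times\mathbb R).\tag{5}$$
Then $V_0(z(-1))>c_0$, while $z(0)=0$. For $s_1$ slightly after the first crossing of the level $c_0$,
$$V_0(z(s_1))<c_0,\qquad \tfrac{d}{ds}V_0(z(s))<0\ \text{ whenever } s\le s_1 \text{ and } V_0(z(s))\le c_0.\tag{6}$$
These properties persist under $C^1$-small changes of $z$. Choose $0<\rho\le\varepsilon/4$ so that they hold for $z+(\rho p,0)$ whenever $|p|\le1$.

Third, choose $t_0\in(0,1/4)$ and a smooth map $\bar h$ on $\mathbb R^k\times\mathbb R^n\times\mathbb R$ with $|\bar h-h|<\varepsilon/2$ on $\mathcal C\times[0,1]$, such that $\bar h=p$ for $t\le2t_0$ and $\bar h=\rho p$ for $t\ge1-2t_0$. Let $I:=[t_0,1-t_0]$. Take a smooth $\beta:\mathbb R\to[0,1]$ supported in $I$ and equal to $1$ on $[2t_0,1-2t_0]$. Set
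$$\Lambda:=1+\max|\partial_pJ\bar h|,\qquad L:=48\Lambda/c,$$
where the maximum is over $\mu\in\mathcal P$, $|p|\le1$ and $t\in[0,1]$.

Fourth, choose a smooth $\ell:[0,1]\to\operatorname{int}D$ that vanishes near both ends and satisfies, for all $t\in I$,
$$\ell(t)\in D',\qquad|\dot\ell(t)|\ge L,\qquad\ell(t')\ne\ell(t)\ \text{ for } t'\ne t.$$
It suffices to parametrize a simple loop through $0$ that has a sufficiently long arc in $D'$. This again uses $d-1\ge2$.

The proposed closed-loop motion is
$$\begin{aligned}q^*(\mu,p,t)&:=\bar h(\mu,p,t)+\alpha(\omega t)\,\alpha(\omega-\omega t)\,a(\omega t)+M(\omega t)\,\eta(p,t)+\nu(t),\\ \eta(p,t)&:=\ell(t)+\frac{L}{16\omega}\,\beta(t)\,p,\end{aligned}\tag{7}$$
with a large integer $\omega$ and a small polynomial $\nu$ to be fixed in the proof.

**Theorem 1.** Let $n\ge2$.

- (a) If $N\ge2n+1$, then every planner on a task set satisfying Assumption 1 is reproducible. By Lemma 1, the resulting feedback has a CLBF certifying the rest states.
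- (b) If $N\le2n$, then there are $\varepsilon>0$ and a planner without obstacles, with $k=n-1$ and satisfying Assumption 1, such that no continuous feedback $\kappa(\mu,x)$ with unique solutions achieves (2). □

*Proof.* The first three items prove (a), and the last proves (b).

*(Separation of states)* Let $\nu=0$ for now. Write $x^*=(q^*,Jq^*)$, and let $\hat\xi$ be $Jq^*$ with each $j$-th derivative divided by $\omega^j$. Fix $\mu\in\mathcal P$ and two points $(p,t)$, $(p',t')$ with $|p|,|p'|\le1$, $t\in I$ and $t'\in[0,1]$. Let $\Delta$ denote differences between values at these points. We claim that for large $\omega$ there is $c'>0$, independent of $\mu$ and of the points, with
$$|\Delta x^*|\ge c'\,\big(|\Delta p|+|\Delta t|\big).\tag{8}$$
Below, $C$ denotes constants independent of $\omega$, and all inequalities are meant for large $\omega$.

Between the ramps, Leibniz's rule gives $\omega\hat\xi=\omega E(\eta,\omega t)+S(p,t,\omega t)$. The entries of $S(p,t,s)$ of order $j$ are those of
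$$\omega^{1-j}\partial_t^j\bar h+\sum_{l=1}^{j}\binom jl\omega^{1-l}M^{(j-l)}(s)\,\partial_t^l\eta .$$
Thus $S$ is $1$-periodic in $s$ and bounded in $C^1$ uniformly in $\omega$. Moreover $|\partial_pS|\le\Lambda$, because $\partial_p\partial_t^l\eta=O(1/\omega)$. If $t'$ lies between the ramps, (3) therefore yields
$$\omega|\Delta\hat\xi|\ge c\omega|\Delta\eta|+(c\omega-C)\|\omega\Delta t\|-C|\Delta t|-\Lambda|\Delta p|.\tag{9}$$
Fix $\theta\in(0,t_0/2)$ such that $|\Delta\ell|\ge L|\Delta t|/2$ whenever $t\in I$ and $|\Delta t|\le\theta$. There are three cases.

If $|\Delta t|\ge\theta$, then $|\Delta\hat\xi|$ is bounded below by a positive constant. For $t'$ between the ramps, this follows from (9), since $|\Delta\ell|$ is bounded below. For $t'$ on a ramp, it follows from (4).

If $1/(2\omega)\le|\Delta t|\le\theta$, then
$$\omega|\Delta\eta|\ge L\omega|\Delta t|/2-L/8\ge L\omega|\Delta t|/4.$$
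Hence (9) gives $\omega|\Delta\hat\xi|\ge cL\omega|\Delta t|/8-2\Lambda\ge\Lambda$.

If $|\Delta t|<1/(2\omega)$, then $\|\omega\Delta t\|=\omega|\Delta t|$ and $\omega|\Delta\eta|\ge L\beta(t)|\Delta p|/16-C\omega|\Delta t|$. Hence
$$\omega|\Delta\hat\xi|\ge\big(3\beta(t)-1\big)\Lambda|\Delta p|+\tfrac c2\,\omega^2|\Delta t|.$$
This suffices when $\beta(t)=1$. Otherwise $\bar h(\mu,p,t)$ equals $p$ or $\rho p$, so that $|\Delta q^*|\ge\rho|\Delta p|/2-C\omega|\Delta t|$. Combining the two inequalities,
$$|\Delta q^*|+\frac{\rho}{4\Lambda}\,\omega|\Delta\hat\xi|\ge\frac\rho4|\Delta p|+|\Delta t|.$$
This proves (8). We now fix a large $\omega$.

*(Embedding)* Let $w_0(t)$ be the value of $q^*-\bar h$ at $p=0$. For $t\notin I$, the curve $q^*$ equals $p+w_0(t)$ or $\rho p+w_0(t)$.

Take $\nu_i(t)$ to be $t^{r_i}$ times a polynomial of degree at most $2N+1$. For distinct $t,t'>0$, Hermite interpolation shows that each of
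$$Jw_0(t)-Jw_0(t'),\qquad Jw_0(t),\qquad J\dot w_0(t)$$
is a surjective affine function of the coefficients, with values in $\mathbb R^d$. There are at most two time variables and $d\ge3$. So for almost every choice of coefficients, none of these vanishes at any such $t,t'$. Also $J\dot w_0(0)\ne0$ for almost every choice, and always $Jw_0(0)=0$. Thus $Jw_0$ is an injective immersion on $[0,1]$.

Choose such a $\nu$ so small that (8) and the strict inequalities used below persist. Then $\Phi(\mu,p,t):=(\mu,x^*)$ is injective on $\mathcal C\times[0,1]$ and is an immersion at each of its points. Indeed, (8) applies if one of the times is in $I$. Otherwise $Jw_0$ determines $t$, after which the position determines $p$. By compactness, $\Phi$ embeds a neighborhood of $\mathcal C\times[0,1]$. Hence there is a smooth feedback $\kappa_1$ with
$$\kappa_1\circ\Phi=\big(\partial_t^{r_i}q_i^*\big)_{i=1}^n\quad\text{on }\mathcal C\times[0,1].$$

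*(Stabilization)* Let $\kappa_0$ be the linear law associated with $V_0$, sped up by the factor $\omega$. Its Lyapunov function is $V(x):=V_0(q,\hat\xi)$. Put $T_1:=1+s_1/\omega$ and $\Sigma:=\Phi(\mathcal C\times[0,T_1])$.

By (5), $V>c_0$ on the entry ramp, where $|q^*|>\varepsilon/4$. The same holds between the ramps, where $\hat\xi$ is close to $E(D\times\mathbb R)$. By (6), $\Sigma$ therefore lies in the open set
$$\{V>c_0\}\cup\{\dot V<0\text{ under }\kappa_1\},$$
and $V<c_0$ at time $T_1$. This open set does not meet $\{x=0\}$. Take a cutoff $0\le\chi\le1$ with compact support in it and $\chi=1$ on $\Sigma$, and set
$$\kappa:=\chi\kappa_1+(1-\chi)\kappa_0 .$$
Then $\dot V<0$ on $\{0<V\le c_0\}$, and $\kappa=\kappa_0$ near $x=0$.

The solution from $(p,0)$ equals $x^*$ until $T_1$, with position error less than $\varepsilon/2+\varepsilon/4+|\nu|<\varepsilon$. Afterwards it converges to $0$ with $|q|<\varepsilon/4$, while $|h|<3\varepsilon/4$. This proves (2), and hence safety.

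*(Necessity)* For $b=(b_0,\dots,b_n)$ and $\mu=(\mu_{n+1},\dots,\mu_{2n-1})$, define $H(\mu,b)\in\mathbb R^n$ by
$$H_i:=\frac12\sum_{j=0}^{n-i}b_jb_{n-i-j}+\sum_{j=n-i+1}^{n}\mu_{i+j}b_j,\qquad i=0,\dots,n-1.$$
Let $R:=n+1$, fix $p_*$ with $|p_*|>R$, and put $\mathcal C:=\{|\mu|\le R,\ |p-p_*|\le R\}$. Define
$$h(\mu,p,t):=\begin{cases}H\big(\mu,(t-2R,\,p-p_*)\big),&t\in[R,3R],\\ p,&t\in[4R,6R],\\ (t,0,\dots,0),&t\in[7R,9R].\end{cases}$$
Complete $h$ by linear interpolation in $t$, with $h=p$ at $t=0$ and $h=0$ for $t\ge10R$.

Suppose that a feedback achieves (2). Let $X(\mu,b)\in\mathbb R^N$ be its state at time $2R+b_0$, starting from rest at $p_*+(b_1,\dots,b_n)$. Uniqueness of solutions makes $X$ continuous.

For a unit vector $w=(w_0,\dots,w_n)$ and $y=(y_0,\dots,y_{n-1})$ with $|y|\le1$, let $\pi_l:=\sum_{i+j=l}y_iw_j$. These are the coefficients of a product of two polynomials. Hence $|\pi|\le\sqrt n$, and there is $\varepsilon_0>0$ with $|\pi|^2\ge\varepsilon_0$ whenever $|y|=1$. Set $b^\circ_{n-l}:=\pi_l$ for $l\le n$ and $\mu_l:=\pi_l$ for $l>n$, and define
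$$\Psi(w,y):=X(\mu,b^\circ+w)-X(\mu,b^\circ-w).$$
Since $\pi$ is unchanged under $(w,y)\mapsto(-w,-y)$, the map $\Psi$ is odd. A direct computation gives
$$H_i(\mu,b^\circ+w)-H_i(\mu,b^\circ-w)=2\sum_{j=0}^n\pi_{i+j}w_j .$$
Let $\varepsilon<\min\{\varepsilon_0,1/2\}$. For $|y|=1$, the position part $\Psi_q$ of $\Psi$ then satisfies
$$y\cdot\Psi_q\ge2|\pi|^2-2\varepsilon>0.\tag{10}$$

Extend $\Psi$ to $\{|w|\le1,\ |y|=1\}$ by $|w|\,\Psi(w/|w|,y)+(1-|w|)(y,0)$. By (10), this extension has no zero. We now have an odd continuous map into $\mathbb R^N$, defined on the boundary of the product of the two unit balls. This boundary is a $2n$-sphere, and $N\le2n$. By the Borsuk–Ulam theorem, $\Psi(w,y)=0$ at some point, necessarily with $|w|=1$.

Thus two solutions with the same $\mu$ pass through the same state, and their futures coincide. Comparing their positions $3R$ later gives $|2(w_1,\dots,w_n)|<2\varepsilon$. Comparing them $6R$ later gives $|2w_0|<2\varepsilon$. This contradicts $|w|=1$. ∎

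**Remark 1.** The $n-1$ parameters in (b) can be taken to be coordinates of the goal. The obstruction therefore occurs for ordinary start-to-goal planners. □

### C. Velocity Twisting-based Design for Relative Degree 2 Cases

By Theorem 1, a second-order system cannot follow every planner. We now show that it can still be safely stabilized from the whole domain of the planner. Assumption 1 is replaced by the following.

**Assumption 2.** $r_i\ge2$ for all $i$, and $\mathcal P\times\{0\}\subset\mathcal C$. □

We describe the design for $r_1=\dots=r_n=2$, with $x=(q,v)$. Let $h$ be a planner. By polynomial approximation and a correction affine in $t$, we may assume that $h$ is smooth on $\mathbb R^k\times\mathbb R^n\times[0,T]$, has endpoints $p$ and $0$ everywhere, and has safe paths for $(\mu,p)$ in a neighborhood $\mathcal O$ of $\mathcal C$.

Take a smooth function $\tau$ with values in $[0,T]$, equal to $0$ near $\mathcal C$ and to $T$ outside a compact subset of $\mathcal O$. Set
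$$\gamma(\mu,m):=h\big(\mu,m,\tau(\mu,m)\big),\qquad m\in\mathbb R^n.$$
Then $\gamma=m$ near $\mathcal C$, and the points $(\mu,\gamma)$ with $\mu\in\mathcal P$ form a compact subset of $\mathcal Q$. Choose $\varrho>0$ such that $\gamma=m$ for $\mu\in\mathcal P$ and $|m|\le\varrho$.

Next, choose a smooth $\varrho$-periodic map $A:\mathbb R\to SO(n)$, equal to the identity near $0$, with the following property: for all nonzero $e$ and $w$, there is $s$ with $e\cdot A(s)w<0$. Such a loop exists, because finitely many rotations suffice by compactness and $SO(n)$ is connected. The twist
$$\Theta(w):=A(|w|)\,w$$
is a diffeomorphism of $\mathbb R^n$.

Choose $\delta>0$ such that $\Theta(w)=w$ for $|w|\le\delta$, and such that positions within $\delta$ of $\gamma$ are safe for $\mu\in\mathcal P$. Choose $\lambda>0$ with $|p|\le\lambda/4$ on $\mathcal C$. In the variables $\zeta=(\mu,q,m)$, define
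$$e:=q-\gamma(\mu,m),\qquad V:=\frac{|e|^2}{\delta^2}+\frac{|m|^2}{\lambda^2}.\tag{11}$$
The set $B:=\{\mu\in\mathcal P,\ V\le1\}$ is compact and has safe positions. Here $m$ plays the role of the state of a reference governor. The proof stores $m$ in the velocity.

**Theorem 2.** Under Assumption 2, the following are equivalent.

- (i) There is a planner on $\mathcal C$.
- (ii) Some CLBF certifies the rest states of $\mathcal C$.
- (iii) For every $R>0$, some CLBF certifies $\mathcal C\times\{|\xi|\le R\}$. □

*Proof.* Clearly (iii) implies (ii). Under (ii), the feedback of Lemma 1 brings all rest states close to $0$ by a common time. Appending straight segments gives (i). It remains to derive (iii) from (i), first for $r_1=\dots=r_n=2$.

*(Local moves)* Consider the compact set
$$K:=\{\zeta\in B:|m|\ge\varrho,\ m\cdot\partial_mV\le0\}.$$
On $K$ we have $e\ne0$, since $e=0$ gives $m\cdot\partial_mV=2|m|^2/\lambda^2$. Let
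$$Z:=\{|m|\le\varrho\}\cup\{(\mu,p,p):(\mu,p)\in\mathcal C\}.$$
Call a smooth vector field *admissible* if it has compact support, vanishes on $Z$, and preserves $\mu$, $q$ and $|m|$. Write $\phi_Y$ for the $m$-component of the time-one map of such a field $Y$. We claim that for each $\zeta\in K$ there is an admissible $Y$ with
$$e(\zeta)\cdot\Theta\big(\phi_Y(\zeta)-q\big)<0.\tag{12}$$

If $|m|=\varrho$, then $\Theta(m-q)=-e$, and $Y=0$ works. Suppose that $|m|>\varrho$. Then $\zeta\notin Z$, since $e\ne0$. Consider the function
$$m'\mapsto e(\zeta)\cdot\Theta(m'-q).$$
Let $\hat q:=q/|q|$, or any unit vector if $q=0$. Along $m'=-s\hat q$ with $0<s\le\varrho$, the direction of $m'-q$ is fixed while $A$ runs through a full period. So the function takes a negative value in the ball $|m'|\le|m|$. It has no critical point, so its minimum over this ball is attained on the boundary. Hence it is negative on a nonempty open subset of the sphere $|m'|=|m|$.

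For fixed $(\mu,q)$, this sphere meets $Z$ in at most one point, and it stays connected after that point is removed. Join $m$ to the open subset by an embedded arc avoiding $Z$. Extending the velocity of this arc, with a cutoff and a projection onto $m^\perp$, gives the required $Y$.

Inequality (12) is an open condition on $\zeta$. By compactness, there are finitely many admissible fields $Y_i$ and compactly supported smooth functions $\chi_i\ge0$ such that (12) holds with $Y_i$ on $\operatorname{supp}\chi_i$, and
$$m\cdot\partial_mV+2|m|^2\sum_i\chi_i>0\quad\text{on }B\cap\{|m|\ge\varrho\}.\tag{13}$$

*(Construction of $W$)* For small $\epsilon>0$, choose pairwise disjoint sets $T_i\subset\mathbb R$, each a finite union of nondegenerate closed intervals that meets every subinterval of $[0,\lambda^2]$ of length $\epsilon$. There are smooth sawtooth functions $\sigma_i:\mathbb R\to[-\epsilon,\epsilon]$ with $\sigma_i'=1$ on $[0,\lambda^2]\setminus T_i$. Take cutoffs $\psi_i$ with disjoint supports and $\psi_i=1$ on $T_i$. Define
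$$\widetilde W:=V+\sum_i\chi_i\,\sigma_i(|m|^2),\qquad Y:=\sum_i\psi_i(|m|^2)\,Y_i,\qquad v:=\Theta\big(\phi_Y(\zeta)-q\big).$$
The map $(\mu,q,m)\mapsto(\mu,q,v)$ is a diffeomorphism. We set
$$W(\mu,q,v):=\widetilde W(\mu,q,m)-\tfrac12 .$$

*(Conditions (a) and (c))* For small $\epsilon$ we have $|\widetilde W-V|\le1/4$. So $\mathcal U$ corresponds to a closed subset of $B$, which gives (a). The rest state over $(\mu,p)\in\mathcal C$ corresponds to $(\mu,p,p)\in Z$, where $V\le1/16$. Thus $W<0$ at the rest states.

By (12), $|e|$ is bounded below on the supports of the $\chi_i$. Hence, for $\mu\in\mathcal P$ and small $|x|$,
$$W=\frac{|v|^2}{\delta^2}+\frac{|q+v|^2}{\lambda^2}-\frac12,$$
which gives (c).

*(Condition (b))* The equation $L_GW=0$ is equivalent to $\partial_m\widetilde W=0$. At such a point of $B$, the chain rule gives
$$L_FW=\partial_q\widetilde W\cdot v=\frac{2}{\delta^2}\,e\cdot v+\sum_i\sigma_i\,\partial_q\chi_i\cdot v.\tag{14}$$
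The last sum is $O(\epsilon)$ uniformly on $B$, because $|v|\le|m|+|q|$.

Suppose that $|m|\ge\varrho$. Then
$$0=m\cdot\partial_m\widetilde W=m\cdot\partial_mV+2|m|^2\sum_i\chi_i\sigma_i'+O(\epsilon).$$
For small $\epsilon$, (13) forces $\chi_i>0$ and $\sigma_i'\ne1$ for some $i$. Thus $|m|^2\in T_i$. On this level $Y=Y_i$, so that $\phi_Y=\phi_{Y_i}$. By (12), $e\cdot v$ is bounded above by a negative constant independent of $\epsilon$, and (14) is negative.

Suppose that $|m|<\varrho$, so that $v=-e$. On the supports of the $\chi_i$, (14) is again negative for small $\epsilon$. Off these supports it equals $-2|e|^2/\delta^2$. If it vanishes, then $e=0$ and $\partial_mV=0$, which give $m=q=v=0$.

*(Higher relative degrees)* We raise one $r_i$ at a time by backstepping. Let $\kappa$ be the feedback of Lemma 1, regard $u_i$ as a new state, and put
$$W^+:=W+\epsilon'\big(u_i-\kappa_i(\mu,x)\big)^2 .$$
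Conditions (a) and (c) persist, and $W^+<0$ at the rest states for small $\epsilon'>0$. If $L_GW^+=0$, then $u_i=\kappa_i$. Choosing the other inputs according to $\kappa$ shows that $L_FW^+=\dot W<0$, unless the extended state is $0$.

Finally, dividing each $j$-th derivative in the argument of $W$ by $\omega^j$ preserves Definition 2, by time scaling. Since $W<0$ at the rest states, a large $\omega$ gives (iii). ∎

## III. Application: Safe Feedback Linearization for MIMO Systems among Obstacles

### A. Least Numbers of Controller States and of CLBFs

Consider a nonlinear system
$$\big(q_i^{(r_i)}\big)_{i=1}^n=\mathbf F(\mu,x)+\mathbf G(\mu,x)\,\mathbf u,\tag{15}$$
where $\mathbf F$ and $\mathbf G$ are smooth and $\mathbf G$ is invertible at safe states. Let $\kappa$ be a safe stabilizer from Section II, and let $\kappa_0$ be the linear law with which it agrees near $0$. The controller
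$$\mathbf u=\mathbf G^{-1}(-\mathbf F+\kappa_0)+\mathbf u_{\rm safe},\qquad\mathbf u_{\rm safe}:=\mathbf G^{-1}(\kappa-\kappa_0),$$
has the add-on structure of [1], with $\mathbf u_{\rm safe}=0$ near the goal. Since the change of input is invertible, both theorems apply to (15).

**Corollary 1.** Consider smooth time-invariant controllers with internal state in $\mathbb R^s$, initialized at zero. The least $s$ for which (2) can be achieved for every $\varepsilon>0$ and every planner satisfying Assumption 1 is
$$s=\max\{0,\ 2n+1-N\}.$$
In particular, a fully actuated second-order system needs exactly one controller state. □

*Proof.* Placing $s$ integrators before $u_1$ raises $N$ by $s$, so Theorem 1(a) gives sufficiency. The proof of Theorem 1(b) uses only that the closed loop is autonomous with a state of dimension at most $2n$. This gives necessity. ∎

We now count feedback laws. Let $Q\subset\mathbb R^n$ be a connected open free space, and take the goal $g\in Q$ as the parameter. Let $\mathrm{FC}(Q)$ be the least $j$ with the following property: for every compact $\mathcal P\subset Q$ and every $R>0$, there are $j$ CLBFs that together certify all triples $(g,q,\xi)$ with $g,q\in\mathcal P$ and $|\xi|\le R$.

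The *topological complexity* $\mathrm{TC}(Q)$ is the least number of open sets covering $Q\times Q$, each having a continuous choice of paths from start to goal [8]. The *monoidal* version $\mathrm{TC}^M(Q)$ also requires the path to be constant when start and goal coincide [11], [12]. One has $\mathrm{TC}(Q)\le\mathrm{TC}^M(Q)\le\mathrm{TC}(Q)+1$ [12, Theorem 2.1].

Call $Q$ *tame* if there is a homotopy $f_t:Q\to Q$ from the identity to a map whose image has compact closure in $Q$. Semialgebraic sets are tame.

**Corollary 2.** If $Q$ is tame and $r_i\ge2$ for all $i$, then $\mathrm{FC}(Q)=\mathrm{TC}^M(Q)$. □

*Proof.* Shrink a cover realizing $\mathrm{TC}^M(Q)$ to compact sets covering $\mathcal P\times\mathcal P$, and add the diagonal of $\mathcal P$ to each. The path choices extend continuously by constant paths. Theorem 2 then gives $\mathrm{FC}\le\mathrm{TC}^M$.

Conversely, choose $\mathcal P$ with $f_1(Q)\subset\operatorname{int}\mathcal P$, and take $\mathrm{FC}(Q)$ CLBFs for it. Let $U_j\subset\operatorname{int}\mathcal P\times Q$ be the open set of pairs $(g,q)$ that the $j$-th feedback stabilizes safely from rest. On $U_j$, follow the solution until it lies in a small closed invariant ellipsoid, and then go straight to $g$. The entry time is continuous by transversality, and it is zero for nearby pairs. Hence all these path choices extend by straight segments to a common open neighborhood $U_0$ of the diagonal of $Q$.

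Let $\mathcal N$ be the open neighborhood of the diagonal on which $(f_tg,f_tq)\in U_0$ for all $t$. Choose a continuous $\vartheta:Q\times Q\to[0,1]$ equal to $0$ on the diagonal and to $1$ off $\mathcal N$. The preimages of the sets $U_j\cup U_0$ under
$$(g,q)\mapsto(f_\vartheta g,f_\vartheta q)$$
cover $Q\times Q$. On each of them, go from $q$ to $f_\vartheta q$ along the homotopy, follow the path above, and return from $f_\vartheta g$ to $g$. These paths are constant on the diagonal, so $\mathrm{TC}^M\le\mathrm{FC}$. ∎

### B. Examples: A Team of Robots and a Single Pole

Let $Q\subset\mathbb R^{3j}$ be the set of collision-free positions of $j$ point robots in space. It is semialgebraic and simply connected, and $\mathrm{TC}(Q)=2j-1$ [13]. By [12, Theorem 2.5], $\mathrm{TC}^M(X)=\mathrm{TC}(X)$ for a simply connected simplicial complex $X$ with $2\,\mathrm{TC}(X)>\dim X+1$. This inequality holds for $j\ge4$. So a team of $j\ge4$ force-controlled robots has
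$$\mathrm{FC}(Q)=2j-1.$$

The second example shows that Theorem 2 fails at relative degree 1. Let $Q:=\{q:(q_1,q_2)\ne(1,0)\}$, whose universal cover $\widetilde Q$ is homeomorphic to $\mathbb R^n$. Let $\mathcal P\subset\mathbb R^n$ be the unit sphere with a segment attached at one point.

Define $p:\mathcal P\to Q$ by $p(\mu)=\mu/2$ on the sphere. Along the segment, let $p$ go once around the pole and then straight to $0$, which it reaches only at the free end. Let $\mathcal C$ be the union of $\mathcal P\times\{0\}$ and the graph of $p$.

The map $p$ lifts to $\widetilde Q$. The free end goes to a lift $o$ of $0$, while the sphere surrounds a different lift $o'$. Contracting $\widetilde Q$ to $o$, with $o$ fixed, gives a planner on $\mathcal C$.

**Lemma 3.** If a CLBF certifies the rest states of this $\mathcal C$, then the slice $\{\xi:W(\mu,0,\xi)\le0\}$ is disconnected for some $\mu\in\mathcal P$. □

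*Proof.* By Lemma 1, each point of $\mathcal U$ determines a path to $0$, continuously in the point. Lift the paths issuing from the rest states over $p(\mu)$, starting at the lifted points. Their endpoints depend continuously on $\mu$, and hence all equal $o$.

These paths contract a sphere surrounding $o'$, so one of them passes through $o'$, at some state $(0,\xi)$. The path from that state is a non-contractible loop in $Q$, whereas the path from $(0,0)$ is constant. Since the homotopy class of the loop is locally constant on the slice, the slice is disconnected. ∎

If all $r_i=1$, the slice is a point, so no CLBF exists. For higher relative degrees, Theorem 2 provides a CLBF, but it cannot be a position-scaled quadratic function as in [1], a total energy, or a backstepping lift of a first-order design. All of these have slices diffeomorphic to balls.

## IV. Conclusion

We determined when continuous motion planners on compact task sets can be realized by static feedback with a CLBF, for feedback linearizable systems with $n\ge2$ outputs. Following every planner from rest, away from the goal, is possible exactly when the state dimension is at least $2n+1$. Relative degree 2 in each output is enough for safe arrival. In a tame free space, the number of CLBFs required on compact sets is then the monoidal topological complexity.

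These are existence results. The constructions use unconstrained inputs and fast oscillations, and we give no quantitative margin against noise. It remains open to relate accuracy to input size, to remove Assumption 1 from Theorem 1, and to find the threshold for planners without parameters.

## Appendix

*Proof of Lemma 1.* Choose $r_0>0$ such that $\mathcal P\times\{|x|\le 2r_0\}$ lies in $\mathcal U$ and condition (c) holds there. By (b) and compactness,
$$L_FW-k_1|L_GW|^2<0\quad\text{on }\mathcal U\cap\{|x|\ge r_0\}$$
for large $k_1$. Homogeneity extends this to $0<|x|<r_0$. Thus $\mathcal U$ is invariant, all solutions in it converge to $0$, and the feedback is linear near $0$.

Conversely, after changing $\kappa$ for $\mu\notin\mathcal P$, we may assume that it is the same linear law near $x=0$ for all $\mu$. Multiply the closed-loop field by a positive smooth function, equal to $1$ near $\mathcal P\times\{0\}$, that makes it complete on the open set of safe states. Let $\mathcal N$ be the product of a neighborhood of $\mathcal P$ and a small open invariant ellipsoid, on which the new flow is linear.

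On the open set of points whose solutions enter $\mathcal N$, define $U:=\int_0^\infty|x(t)|^2dt$ along the new flow. This function is smooth, is quadratic on $\mathcal N$, and has derivative $-|x|^2$. A bound on $U$ bounds the time needed to reach a smaller closed ellipsoid. By completeness, $\{\mu\in\mathcal P,\ U\le k_0\}$ is therefore compact. Take $k_0>\max_{\mathcal K}U$, and a cutoff $0\le\chi\le1$ equal to $1$ near this set and compactly supported in the domain of $U$. Then $W:=\chi\,(U-k_0)+1-\chi$ is the required CLBF. ∎

*Proof of Lemma 2.* The vector $\xi$ obeys a controllable linear system. By pole placement, choose a closed loop $\dot\xi=\bar A\xi$ with the simple eigenvalues $\pm\mathrm i,\dots,\pm\lfloor d/2\rfloor\mathrm i$, together with $0$ if $d$ is odd. Then $e^{2\pi\bar A}$ is the identity.

Take $\xi_0\ne0$ in the invariant plane of $\pm\mathrm i$. Choose $P\in\mathbb R^{d\times(d-1)}$ whose columns form a basis together with $\bar A\xi_0$, and all of whose columns except possibly the first lie in the range of $\bar A$. After scaling $P$ down,
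$$E_0(\eta,s):=e^{\bar As}(\xi_0+P\eta)$$
embeds $D\times(\mathbb R/2\pi\mathbb Z)$ into $\mathbb R^d\setminus\{0\}$. Indeed, it is injective on the circle $\eta=0$ and has invertible derivative there.

Let $v_0(\eta,s)\in\mathbb R^n$ consist of the velocity entries of $E_0$, with zeros in the channels having $r_i=1$. If $d$ is odd, $v_0$ may have nonzero mean. We remove this mean by a slow rotation. Let $\Omega$ generate the rotation of the $(\eta_1,\eta_2)$-plane, and for an integer $l\ge2$ put
$$v(s):=v_0\big(e^{s\Omega/l}\eta,\ s\big).$$
The terms involving $\eta_1,\eta_2$ have frequencies in $\mathbb Z\pm1/l$, and all others have nonzero integer frequencies. Hence $v$ has a $2\pi l$-periodic primitive $q$ that is affine in $\eta$. Moreover,
$$Jq(s)=E_l\big(e^{s\Omega/l}\eta,\ s\big),$$
where the entries of $E_l$ are obtained from $v_0$ by applying powers of $\partial_s+l^{-1}(\Omega\eta)\cdot\partial_\eta$. As $l\to\infty$, $E_l\to E_0$ in $C^1$. So $E_l$ is an embedding into $\mathbb R^d\setminus\{0\}$ for some $l$.

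Restrict $\eta$ to a small closed ball about $(1/2,0,\dots,0)$ whose $l$ rotations by multiples of $2\pi/l$ are disjoint. On the product of this ball with $\mathbb R/2\pi l\mathbb Z$, the map $(\eta,s)\mapsto(e^{s\Omega/l}\eta,\ s\bmod2\pi)$ is an embedding. Identifying the ball affinely with $D$ and scaling the period to $1$ completes the proof. ∎

## References

[1] H. Pyon and G. Park, "A nonlinear scaling-based design of control Lyapunov-barrier function for relative degree 2 case and its application to safe feedback linearization," arXiv:2509.15071, 2025.

[2] M. Z. Romdlony and B. Jayawardhana, "Stabilization with guaranteed safety using control Lyapunov–barrier function," *Automatica*, vol. 66, pp. 39–47, 2016.

[3] A. J. Taylor, P. Ong, T. G. Molnar, and A. D. Ames, "Safe backstepping with control barrier functions," arXiv:2204.00653, 2022.

[4] B. Wang and M. Krstić, "Construction of control Lyapunov–barrier functions from CLF–CBF pairs," arXiv:2609.11746, 2026.

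[5] Y. Meng and J. Liu, "Characterization of safe stabilization and control Lyapunov-barrier functions via Zubov equation formulation," arXiv:2604.00941, 2026.

[6] M. D. Kvalheim, "Stabilizability of first-order dynamics in second-order systems," arXiv:2604.10757, 2026.

[7] A. İşleyen, N. van de Wouw, and Ö. Arslan, "From low to high order motion planners: Safe robot navigation using motion prediction and reference governor," arXiv:2202.12816, 2022.

[8] M. Farber, "Topological complexity of motion planning," *Discrete Comput. Geom.*, vol. 29, pp. 211–221, 2003.

[9] D. C. Cohen, M. Farber, and S. Weinberger, "Topology of parametrised motion planning algorithms," arXiv:2009.06023, 2020.

[10] Yu. Baryshnikov, "Topological perplexity of feedback stabilization," *J. Appl. Comput. Topol.*, vol. 7, pp. 75–87, 2023.

[11] N. Iwase and M. Sakai, "Topological complexity is a fibrewise L-S category," *Topology Appl.*, vol. 157, pp. 10–21, 2010; erratum, vol. 159, pp. 2810–2813, 2012.

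[12] A. Dranishnikov, "On topological complexity and LS-category," arXiv:1207.7309, 2012.

[13] M. Farber and S. Yuzvinsky, "Topological robotics: Subspace arrangements and collision free motion planning," arXiv:math/0210115, 2002.

[14] M. Gromov, *Partial Differential Relations*. Springer, 1986.

[15] J.-M. Coron and L. Praly, "Adding an integrator for the stabilization problem," *Systems & Control Letters*, vol. 17, pp. 89–104, 1991.

[16] E. Dupont, A. Doucet, and Y. W. Teh, "Augmented neural ODEs," in *Advances in Neural Information Processing Systems*, 2019.
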